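# Storage Capacity of the Multidimensional Cerebellar Model Articulation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many independent random samples the cerebellar model articulation controller (CMAC) can learn in dimension $d\ge2$. We treat Albus's diagonal placement of receptive fields, without hash coding, as the number of tilings grows. The capacity per weight is a constant $c_d<1$, given by a formula in the number of clusters per vertex of bond percolation on $\mathbb Z^d$. On a fixed bounded domain with local load below $c_d$, all targets are learned with high probability when $d\ge3$. When $d=2$ this holds after deleting a number of samples that is bounded in probability. Above $c_d$ it fails on all sufficiently large cubes. For uniform inputs on large cubes we find the limiting rank at every load, and we show that the fraction of inputs whose output is determined by the training set jumps at $c_d$. Below capacity, for $d\ge3$ and a fixed domain, we also obtain nearly tight bounds on the learning time under random presentation, and a linear-time implementation.

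## I. INTRODUCTION

The CMAC of Albus [1], known in reinforcement learning as tile coding [2], stores a function as a sum of $K$ look-up tables whose grids are displaced along the main diagonal. Wong and Sideris [3] identified its learning rule with Gauss–Seidel iteration on a matrix of overlaps. They proved that this matrix is positive definite for distinct discretized inputs in one dimension, so that any targets can be learned. They asserted the same in every dimension.

That assertion is false. Cotter and Guillerm [4] and Brown, Harris, and Parks [5], [6] showed that a multidimensional CMAC cannot represent an arbitrary table. Parks and Militzer [7], Lin and Chiang [8], and He, Xu, and Zhang [9] analyzed the iteration without assuming positive definiteness. This work leaves open how large a typical training set can be before it stops being learnable. To our knowledge, it was not known whether the number of random samples can even be proportional to the number of weights.

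In this paper we find the exact answer for independent inputs as $K\to\infty$. A change of variables turns every linear dependence among the samples into a simultaneous circulation in $K$ percolated lattices. Samples can then be eliminated one at a time, as in the one-dimensional proof of [3]. The elimination advances inward from the boundary of the domain, and on large domains it succeeds up to the load at which learning becomes impossible.

Several of our tools come from other fields.

- Rank thresholds are known for random XORSAT [10] and for sparse matrices with prescribed degrees and uniformly random incidences [11], [12].
- Elimination from a boundary reaches the optimal threshold in spatially coupled codes, as Kudekar, Richardson, and Urbanke proved [13]. Our Lemma 3 adapts the potential and translation arguments of [14], [15]. The closest result is Walzer's [16], on hypergraphs designed to have this property.
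- The area argument in Section IV follows [17], [18], and the treatment of the last stages of elimination follows [19], [20].

These theorems do not cover CMAC. Its matrix is dense and geometric, and the recursion it leads to involves percolation connectivity, which has unbounded range and no known closed form.

## II. MECHANISMS OF THE MULTIDIMENSIONAL CMAC

We measure inputs in units of the width of a receptive field. Let $K$ be the number of tilings, called $A^*$ in [3], and let $\mathbf 1=(1,\dots,1)$. For $x\in\mathbb R^d$ put
$$v_k(x)=\lfloor x-(k/K)\mathbf 1\rfloor\in\mathbb Z^d,\qquad k=0,\dots,K .$$
The association cells are the pairs $(k,v)$ with $0\le k<K$ and $v\in\mathbb Z^d$. The input $x$ excites the cells $(k,v_k(x))$, and the output is
$$g(x)=\sum_{k=0}^{K-1}w_k(v_k(x))=\Theta(x)\cdot w ,$$
where the indicator $\Theta(x)$ is a vector with $K$ ones. There are $K$ weights per unit volume. The indicator depends only on $\lfloor Kx\rfloor$, so it is constant on grid cubes of side $1/K$, which we call *pixels*.

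The $N$ training inputs lie in $Q=[0,L)^d$, where $L$ is a positive integer. Let $A$ have their indicators as rows, and let $C=AA^T$. When a sample is presented, Albus's rule adds $1/K$ of its output error to each of its weights. If $C$ is positive definite, the rule learns every target vector [3]. Otherwise there is a *ghost*, a vector $y\ne0$ with $A^Ty=0$, and almost every target vector is unattainable.

Ghosts exist whenever $d,K\ge2$. Take four inputs with $x_1\in\{0,1/K\}$, $x_2\in\{1/K,2/K\}$, and the other coordinates fixed. Their indicators are distinct. No tiling separates both pairs of values, so the alternating sum of the indicators is zero.

### Layers

Write $\{a\}$ for the fractional part of $a$, and call $k_i(x)=\lfloor K\{x_i\}\rfloor$ the $i$th *label* of $x$. Then
$$v_k(x)-v_{k+1}(x)=\sum_{i:\,k_i(x)=k}e_i ,\qquad 0\le k<K .$$
For a set of samples, *layer* $k$ is the multigraph on $V=\{-1,\dots,L-1\}^d$ that has one edge from $v_k(x)$ to $v_{k+1}(x)$ for each sample $x$ with a label equal to $k$. A sample with distinct labels thus has one nearest-neighbor edge in each of $d$ layers.

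For functions $\varphi_0,\dots,\varphi_{K-1}$ on $V$, extended by zero, define
$$(B\varphi)(x)=\sum_{k=0}^{K-1}\big[\varphi_k(v_k(x))-\varphi_k(v_{k+1}(x))\big].$$
Each row of $B$ has at most $2d$ nonzero entries, all $\pm1$. Since $v_K=v_0-\mathbf 1$, summation by parts shows that $B\varphi=Aw$ for
$$w_0(v)=\varphi_0(v)-\varphi_{K-1}(v-\mathbf 1),\qquad w_k=\varphi_k-\varphi_{k-1}\quad(k\ge1).\tag{1}$$
The map $\varphi\mapsto w$ has Euclidean norm at most 2. Hence
$$\|B^Ty\|\le2\|A^Ty\|\qquad\text{for all }y.\tag{2}$$

### Peeling

A *bridge* is an edge that lies on no cycle, where two parallel edges count as a cycle. Let $S_0$ be the training set. Obtain $S_{t+1}$ from $S_t$ by deleting every sample that has a bridge in some layer of $S_t$. We call the set that finally remains the *core*.

The core is the largest subset whose layers are all bridgeless. It therefore does not depend on the order of deletion, and it can only shrink when samples are removed from the training set.

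**Lemma 1:** Every ghost vanishes outside the core.

**Proof:** Send a flow $y_x$ along each edge of each sample $x$. The entries of $B^Ty$ are the net outflows at the vertices of the layers, and for a ghost they vanish by (2). A circulation is zero on every bridge. So a ghost supported on $S_t$ is supported on $S_{t+1}$. ∎

## III. UNDERSTANDING THE CAPACITY

How many random samples can be stored before ghosts appear? Open each edge of $\mathbb Z^d$ independently with probability $p$. Let $\kappa(p)$ be the expected reciprocal of the number of vertices in the cluster of the origin, which is the number of clusters per vertex [21]. Define
$$\nu(\mu)=d\mu-1+\kappa(1-e^{-\mu}),\qquad
\gamma(\mu)=\mu\left(\frac{(d-1)\mu}{\nu(\mu)}\right)^{d-1},\qquad
c_d=\inf_{\mu>0}\gamma(\mu).\tag{3}$$
Below, "with high probability" means with probability tending to one as $K\to\infty$. Implied constants may depend on the fixed parameters.

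**Theorem 1:** Fix $d\ge2$, $L$, a bounded probability density $f$ on $Q$, and $0<c<c_d$. Draw $N\le cK/\|f\|_\infty$ inputs independently from $f$.

a) If $d\ge3$, then with high probability the core is empty and
$$\lambda_{\min}(C)\ge\exp\big(-O((\log\log K)^2)\big).$$
In particular, CMAC learns every assignment of targets.

b) If $d=2$, the size of the core is bounded in probability. Once the core is deleted, CMAC learns every assignment of targets to the remaining samples.

The constant $c_d$ is best possible:

c) For every $c>c_d$ there are $\eta>0$ and $L_0$ such that, for each fixed $L\ge L_0$ and $N=\lfloor cKL^d\rfloor$ independent uniform inputs, $\operatorname{rank}C\le(1-\eta)N$ with high probability.

The exceptional samples in b) cannot be avoided in general. On $[0,\frac12)\times[\frac12,1)$ the output has the form $g_1(x_1)+g_2(x_2)$. Uniform samples there, at positive load, form a random bipartite multigraph of constant mean degree on their labels. It has a cycle with probability bounded away from zero, and a cycle gives a ghost.

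**Proof:** We prove a) and b) in five steps. Part c) is proved in Section IV.

Let $X$ be a Poisson process of intensity $cK$ on $Q$. It suffices to prove a) and b) for $X$, for every $c<c_d$. Indeed, for $c<c'<c_d$, a Poisson process of intensity $c'Kf/\|f\|_\infty$ has at least $N$ points with high probability, and it is a thinning of one of intensity $c'K$. Passing to a subset cannot enlarge the core or decrease $\lambda_{\min}$. Steps 1–3 hold for every $c>0$.

### Step 1: The Percolation Potential

In the box $\Lambda_n=\{1,\dots,n\}^d$, place an independent Poisson number of copies of each edge $e$, with mean $m_e$. Let $Z_n(m)$ be the expectation of
$$\#\text{edges}-\#\text{vertices}+\#\text{components}.$$
This is a smooth function of $m$. An extra copy of $e$ raises the count by one if the ends of $e$ are already joined, and otherwise leaves it unchanged. Therefore
$$\partial Z_n/\partial m_e=\Pr(\text{the ends of }e\text{ are joined in }\Lambda_n).\tag{4}$$

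Take all $m_e=\mu$. The number of components is the sum over vertices of the reciprocal cluster size, so $n^{-d}Z_n(\mu)\to\nu(\mu)$. Let $\tau(\mu)$ be the probability that two given neighbors in $\mathbb Z^d$ are joined when $p=1-e^{-\mu}$. The probability in (4) tends to $\tau(\mu)$ as the distance from $e$ to the boundary grows. Hence $\nu(\mu)=d\int_0^\mu\tau$.

Now put
$$\Phi_c(r)=\nu(cr^{d-1})-(d-1)cr^d
=cd(d-1)\int_0^r u^{d-2}\big[\tau(cu^{d-1})-u\big]\,\mathrm du .\tag{5}$$
This function decreases strictly for $r>1$. Let $r^*=r^*(c)\in[0,1]$ be its largest maximizer on $[0,\infty)$. Then
$$r^*\le\tau\big(c(r^*)^{d-1}\big),\tag{6}$$
since otherwise the integrand would be negative just to the left of $r^*$.

For $r>0$, the sign of $\Phi_c(r)$ is that of $c-\gamma(cr^{d-1})$. Thus
$$r^*(c)=0\ \text{ for }c<c_d,\qquad \max\Phi_c>0\ \text{ for }c>c_d.\tag{7}$$

We also need elementary bounds. The lexicographically first vertex $v$ of a component of $\Lambda_n$ has no edge to any $v-e_i$, and each isolated vertex is a component. So
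$$(1-p)^{2d}\le\kappa(p)\le(1-p)^d.\tag{8}$$
The upper bound gives $\nu(\mu)\le\min(d\mu,d^2\mu^2/2)$, and so $c_d>0$. At $c=c_d$ we have $0\ge\Phi_c(1)=c-1+\kappa(1-e^{-c})$. The lower bound in (8) then gives $c_d\le1-e^{-2d}$.

### Step 2: A Recursion for Survival

Let $\theta\in[0,1)$, $v\in\mathbb Z^d$, and $z=\theta\mathbf 1+v$. We call
$$F=\{x:\ x_i=z_i,\ \ z_j\le x_j<z_j+1\text{ for }j\ne i\}$$
a *wall* of direction $i$, phase $\theta$, and height $s(F)=\sum_jz_j$. It has unit area and separates two cubes of the tiling with corners $\theta\mathbf 1+\mathbb Z^d$. We identify it with the edge $\{v,v-e_i\}$. The walls of one phase then form a copy of the edge set of $\mathbb Z^d$.

A point $x$ lies on exactly one wall $F_i(x)$ of each direction. This wall has phase $\{x_i\}$, and
$$s(F_i(x))=\sum_jx_j-\sum_j\{x_j-x_i\}.\tag{9}$$
If the labels of $x$ are distinct, $F_i(x)$ is the edge of $x$ in layer $k_i(x)$.

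We define two monotone operators on nonnegative functions of walls. For a region $\Omega$ and a wall $F$ of direction $i$, with area measure $\sigma$, let
$$(\mathcal M_\Omega r)(F)=c\int_{F\cap\Omega}\prod_{j\ne i}r(F_j(x))\,\mathrm d\sigma(x).$$
Let $(\mathcal Pm)(F)$ be the probability that the ends of $F$ are joined when each wall $F'$ of the same phase, including $F$, is open independently with probability $1-e^{-m(F')}$. Set
$$r_0=1,\qquad r_{t+1}=\mathcal P\mathcal M_Qr_t .$$

**Lemma 2:** Let $\xi$ be uniform on $Q$ and independent of $X$. There is a constant $b=b(d,L,c)$ such that, for all $t$ and $K$,
$$\Pr(\xi\text{ survives }t\text{ rounds in }X\cup\{\xi\})\le\mathbb E\prod_{i=1}^d r_t(F_i(\xi))+\frac{b^{t+1}}K .$$

**Proof:** We build a random tree in which samples alternate with *nodes*, each node carrying a wall.

- The root sample $\xi$ has $d$ child nodes, with walls $F_i(\xi)$. They form generation 1.
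- A node whose wall has phase $\theta$ has as children the points of independent Poisson processes of intensity $c$ on the sets $F'\cap Q$, where $F'$ ranges over the walls of phase $\theta$.
- A child sample $x$ born on a wall of direction $i$ has $d-1$ child nodes, with walls $F_j(x)$, $j\ne i$.

The walls of direction $i$ and phase $\theta$ partition the set $\{x\in Q:\{x_i\}=\theta\}$, which has area $L^d$. So each node has a Poisson number of child samples with mean $dcL^d$. Given the shape of the tree, the phases of the nodes are independent and uniform.

The number of nodes in generations $1,\dots,t+1$ has second moment at most $b^{t+1}$ for a suitable $b$. Give a node of phase $\theta$ the label $\lfloor K\theta\rfloor$. With probability at least $1-b^{t+1}/K$, these nodes have distinct labels.

Now explore $X$ breadth first from the labels of $\xi$, through generation $t$. A visit to label $k$ reveals the pixels of all unrevealed samples that have this label. Suppose that the exploration has so far agreed with the tree and met no repeated label. Call a pixel *fresh* if exactly one of its labels is $k$ and its other labels are distinct and new.

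In both processes, the numbers of new samples in the fresh pixels are independent Poisson variables of mean $cK^{1-d}$. In any other pixel with label $k$, the mean in the tree is at least the mean in the exploration. We can therefore couple the counts so that they agree in the fresh pixels and the tree dominates elsewhere. A child in a pixel that is not fresh creates a repeated label. Hence the two processes agree whenever the labels in the tree are distinct.

Call every node *0-good*. Call a node *$(u+1)$-good* if the ends of its wall are joined by a path of walls, each of which carries a child sample whose child nodes are all $u$-good. By Poisson thinning and induction, a node with wall $F$ is $u$-good with probability $r_u(F)$. Given $\xi$, the $d$ subtrees at the root are independent.

Suppose that the coupling succeeds. We claim that if a sample survives $u$ rounds and its child nodes lie in generation at most $t+1-u$, then these nodes are $u$-good. This is trivial for $u=0$. For $u\ge1$, the edge of the sample in the layer of such a node lies on a cycle of samples that survive $u-1$ rounds. The other samples on this cycle are children of the node, and induction applies to them. Taking the root and $u=t$ proves the lemma. ∎

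### Step 3: Sliding Along the Diagonal

The next lemma shows that a boundary, however distant, forces peeling down to the global maximizer of the potential.

**Lemma 3:** The functions $r_t$ decrease to a limit $r_\infty$, and $r_\infty(F)\le r^*(c)$ for every wall $F$.

**Proof:** The sequence decreases because $r_1\le r_0$ and the operators are monotone. Only finitely many walls of each phase meet $Q$, so dominated convergence gives
$$r_\infty=\mathcal P\mathcal M_Qr_\infty\le\mathcal P\mathcal M_{\mathbb R^d}r_\infty .$$
Also, $r_\infty(F)=0$ unless both ends of $F$ lie in $V$. Define
$$q(s)=\max\Big(r^*,\ \sup_{s(F)\le s}r_\infty(F)\Big).$$
This function is nondecreasing. Its limits at $-\infty$ and $+\infty$ are $q_-=r^*$ and $q_+=\max(r^*,\sup r_\infty)$. It suffices to show that $\Phi_c(q_+)\ge\Phi_c(q_-)$, because $r^*$ is the largest maximizer.

Regard $q$ as a function of walls through their heights. Let $\zeta_1,\dots,\zeta_d$ be independent and uniform on $[0,1)$, and let $U_i=\sum_j\{\zeta_j-\zeta_i\}$. For $x$ uniform on a wall, the differences $x_j-x_i$ modulo 1 have the same joint law as the differences $\zeta_j-\zeta_i$. By (9) and exchangeability, $\mathcal M_{\mathbb R^d}q$ depends only on the height and equals
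$$m(s)=c\,\mathbb E\prod_{j\ne i}q(s+U_i-U_j)\qquad\text{for any }i .$$
For $i\neq j$, the variable $U_i-U_j$ has no atoms, since it equals $d\cdot(\zeta_j-\zeta_i)$ modulo 1. As $q$ has only countably many jumps, $m$ is continuous. It is nondecreasing, with limits $m_\pm=cq_\pm^{d-1}$.

Likewise $\mathcal Pm$ is a nondecreasing function $T(s)$ of the height. Explicitly, $T(s)$ is the probability that $0$ and $-e_1$ are joined when the edge $\{v,v-e_j\}$ has Poisson mean $m(s+v\cdot\mathbf 1)$.

If $s(F)\le s$, monotonicity gives $r_\infty(F)\le T(s(F))\le T(s)$. By (6), we also have $r^*\le\tau(m_-)\le T(s)$. Consequently
$$q\le T.\tag{10}$$
We will integrate both sides of (10) against the Stieltjes measure $\mathrm dm$.

Almost surely, no two of the functions $s\mapsto q(s-U_j)$ have a common jump. The product rule for Stieltjes measures then gives
$$q_+^d-q_-^d=\sum_i\int\prod_{j\ne i}q(s+U_i-U_j)\,\mathrm dq(s).$$
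Taking expectations, we get $c(q_+^d-q_-^d)=d\int m\,\mathrm dq$. Since $m$ is continuous, integration by parts yields
$$d\int q\,\mathrm dm=(d-1)c\,(q_+^d-q_-^d).\tag{11}$$

For the other side, we slide the profile $m$ through the box $\Lambda_n$. Give the edge $e=\{v,v-e_j\}$ the mean $m(a+s_e)$, where $s_e=v\cdot\mathbf 1$, and let $a$ run over $\mathbb R$. The chain rule for continuous functions of bounded variation, together with (4), gives
$$Z_n(m_+)-Z_n(m_-)=\sum_e\int\Pr\nolimits_a(\text{the ends of }e\text{ are joined in }\Lambda_n)\,\mathrm dm(a+s_e).$$
Define $T_\ell$ like $T$, but allow only paths within distance $\ell$ of the origin. For fixed $\ell$, the integrand is at least $T_\ell(a+s_e)$ for $(d-o(1))n^d$ of the edges. All other terms are nonnegative. Divide by $n^d$, let $n\to\infty$, and then let $\ell\to\infty$. Monotone convergence gives
$$\nu(m_+)-\nu(m_-)\ge d\int T\,\mathrm dm.\tag{12}$$
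Together, (10)–(12) say that $\Phi_c(q_+)\ge\Phi_c(q_-)$. ∎

### Step 4: The Last Samples When $d\ge3$

From now on $c<c_d$, so $r_\infty=0$ by (7) and Lemma 3. By the Mecke formula for Poisson processes [22], $\mathbb E|S_t|$ equals $cKL^d$ times the probability in Lemma 2.

Let $\varepsilon_t=\sup_Fr_t(F)$. The ends of a wall can be joined only if one of the $2d$ edges at a given end is open. Hence $\varepsilon_{t+1}\le2d\sup\mathcal M_Qr_t$. Keeping one factor in the product that defines $\mathcal M_Q$, we obtain
$$\varepsilon_{t+1}\le2dc\int_0^1\max\{r_t(F):F\text{ has phase }\theta\text{ and meets }Q\}\,\mathrm d\theta\longrightarrow0 .$$
Keeping two factors gives $\varepsilon_{t+1}\le2dc\,\varepsilon_t^2$. Thus $\varepsilon_t\le1/K$ for some $t=O(\log\log K)$. For this $t$, Lemma 2 and Markov's inequality show that $|S_t|\le(\log K)^{O(1)}$ with high probability.

Condition on $|X|$, which is at most $2cKL^d$ with high probability. All labels are independent and uniform. Let $n\le K/d$ and $u=\lfloor(d-\frac54)n\rfloor$. The expected number of sets of $n$ samples that use at most $u$ labels is at most
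$$\binom{|X|}{n}\binom Ku\Big(\frac uK\Big)^{dn}
\le\Big(\frac{e|X|}n\Big)^ne^{dn}\Big(\frac{dn}K\Big)^{5n/4}
\le\Big(b_1(n/K)^{1/4}\Big)^n ,$$
where $b_1$ is a constant. For a small constant $\delta>0$, the sum over $1\le n\le\delta K$ tends to zero.

So with high probability every set of $n\le\delta K$ samples uses more than $(d-\frac54)n$ labels. Among its $dn$ coordinates, at least $2(d-\frac54)n-dn\ge n/2$ labels then occur exactly once. Each of these gives a bridge, so one round deletes at least $n/(2d)$ samples. The whole training set is therefore deleted in $O(\log\log K)$ rounds.

It remains to bound the eigenvalue. The number of edges in a layer is Poisson with bounded mean, so with high probability no layer has more than $\log K$ edges. Take any vector $y$, and let $\beta_k\in\mathbb R^V$ be the part of $B^Ty$ that belongs to layer $k$.

Suppose that $x\in S_t\setminus S_{t+1}$ has a bridge in layer $k$ of $S_t$. Sum $\beta_k$ over the component on one side of this bridge. The only edges that cross the cut are that of $x$ and those of samples outside $S_t$. Hence
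$$|y_x|\le|V|^{1/2}\|\beta_k\|+(\log K)^{1/2}\Big(\sum_{x'\notin S_t,\ x'\text{ has label }k}y_{x'}^2\Big)^{1/2}.$$
Let $a_t$ be the norm of $y$ outside $S_t$, so that $a_0=0$. Each layer is used by at most $\log K$ samples, and each sample has at most $d$ labels. Taking the Euclidean norm over $x$ gives
$$a_{t+1}\le(1+\sqrt d\,\log K)\,a_t+(|V|\log K)^{1/2}\|B^Ty\| .$$
After $O(\log\log K)$ rounds we obtain $\|y\|\le\exp(O((\log\log K)^2))\,\|B^Ty\|$. With (2), this proves a).

### Step 5: The Last Samples When $d=2$

Let $K\to\infty$ and then $t\to\infty$ in Lemma 2. The core has expected size $o(K)$. So for every $\delta>0$ it has at most $\delta K$ samples with high probability.

Call two samples adjacent if they share a label. Each connected component of the core has bridgeless layers. We bound the expected number $E_n$ of connected bridgeless sets of $n\le\delta K$ samples. By the Mecke formula, $E_n$ is $(c/K)^n/n!$ times the number of ordered $n$-tuples of pixels that form such a set. A pixel is specified by its two labels and its integer part.

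Partition the $2n$ coordinates into blocks by label. No block is a singleton. A block of size two must come from two samples whose edges in that layer have the same ends. Its coordinates therefore have the same direction. Moreover, once all labels are known, the integer part of either sample determines that of the other.

Suppose that $h_i$ coordinates of direction $i$ lie in larger blocks, and let $h=h_1+h_2$. We count the choices as follows.

1) The blocks of size two in direction $i$ can be chosen in
$$\frac{n!}{h_i!\,2^{n_i}n_i!}\le\frac{\sqrt{n!}\;n^{h_i/2}}{h_i!}$$
ways, where $n_i=(n-h_i)/2$. Here we used $2^{n_i}n_i!\ge\sqrt{(2n_i)!}$.

2) These blocks can be labeled in at most $K^{n-h/2}$ ways.

3) The other $h$ coordinates use at most $h/3$ labels. They can be labeled in at most $\binom K{\lfloor h/3\rfloor}(h/3)^h\le K^{h/3}h^{2h/3}$ ways.

4) The blocks of size two link the samples into paths and cycles. By connectedness, they form either a single cycle or $h/2$ paths. The integer parts therefore have at most $L^{h+2}$ choices.

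Now use $\sum_{h_1+h_2=h}1/(h_1!h_2!)=2^h/h!$ and $h^{2h/3}\le2^h(h!)^{2/3}$. With $z=(8L)^3n^{3/2}K^{-1/2}$, we get
$$E_n\le L^2c^n\sum_{h\ge0}2^{-h}\Big(\frac{z^h}{h!}\Big)^{1/3}\le2L^2c^ne^{z/3}.$$
We have $z\le(8L)^3\sqrt\delta\,n$ and $c<c_d<1$. For small $\delta$, the sum $\sum_{n\le\delta K}nE_n$ is therefore bounded uniformly in $K$. Markov's inequality and Lemma 1 prove b). ∎

### Speed of Learning

Wong and Sideris noted that convergence, although exponential, might be very slow [3]. Theorem 1 limits how slow it can be. An epoch consists of $N$ presentations, and $w^*$ denotes the exact solution nearest to the initial weights.

**Corollary:** In the setting of Theorem 1a), the following hold with high probability, for all targets, all initial weights, and $0<\epsilon\le\frac12$.

1) If samples are presented independently and uniformly, then $K^{1+o(1)}\log(1/\epsilon)$ epochs reduce $\mathbb E\|w-w^*\|^2$ to at most $\epsilon$ times its initial value.

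2) If each sample is presented once per epoch, in any order, then $K^{3+o(1)}\log(1/\epsilon)$ epochs suffice.

If $N/K$ is bounded below, the exponent in 1) is optimal: some targets require $\Omega(K)$ epochs for $\epsilon=\frac12$.

**Proof:** Write $\lambda=\lambda_{\min}(C)$. The vector $w-w^*$ stays in the row space of $A$, so $\|A(w-w^*)\|^2\ge\lambda\|w-w^*\|^2$. A presentation is an orthogonal projection, and it lowers $\|w-w^*\|^2$ by the squared output error divided by $K$. A random presentation thus contracts the expectation by a factor of at most $1-\lambda/(NK)$, as in [23]. This gives 1).

In 2), the vector $\Delta$ of weight corrections in one epoch solves $C_0\Delta=A(w^*-w)$. Here $C_0$ is the lower triangular part of $C$, including the diagonal, in the order used. Since $\|C_0\|\le NK$, the decrease in that epoch is
$$K\|\Delta\|^2\ge\frac{\lambda}{N^2K}\|w-w^*\|^2 .$$
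As $N=O(K)$, this gives 2).

For optimality, let $\alpha_k=\sum_xy_x\delta_{v_k(x)}$, where $\delta_v$ is the unit vector at $v$. Then $A^Ty=(\alpha_k)_{k<K}$ and $B^Ty=(\alpha_k-\alpha_{k+1})_{k<K}$. For a large constant $J$, the conditions $\alpha_k=0$ for all multiples $k$ of $J$ define a subspace of dimension at least $N/2$. On this subspace $\|A^Ty\|\le J\|B^Ty\|$.

The squared entries of $B$ sum to at most $2dN$. So an orthonormal basis of the subspace contains a vector with $\|B^Ty\|^2\le4d$, and $\lambda\le4dJ^2$. Choose the targets so that initially $w-w^*$ is an eigenvector of $A^TA$ with eigenvalue $\lambda$. Each random presentation multiplies its mean by $1-\lambda/(NK)$. Jensen's inequality completes the proof. ∎

## IV. ROBUSTNESS AGAINST NOISE AT UNTRAINED INPUTS

Learning never changes the component of the weights in $\ker A$, whether it comes from the initial weights or from noise. Wong and Sideris asked how far this component affects inputs outside the training set [3].

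Call an input $x$ *determined* if $\Theta(x)$ lies in the row space of $A$. These are exactly the inputs whose outputs no vector in $\ker A$ can change. We now compute their proportion, together with the rank at every load. Put
$$R(c)=c-\max_r\Phi_c(r)
=\min_{0\le r\le1}\Big[1-\kappa\big(1-e^{-cr^{d-1}}\big)+c\big(1-dr^{d-1}+(d-1)r^d\big)\Big].\tag{13}$$

**Theorem 2:** Fix $d\ge2$ and $c>0$. Draw $N=\lfloor cKL^d\rfloor$ independent uniform inputs from $Q$, and let $K,L\to\infty$ in any manner.

a) The ratio $\operatorname{rank}C/(KL^d)$ tends to $R(c)$ in probability.

b) For all but countably many $c$, the probability that a new uniform input is determined tends to $r^*(c)^d$. This quantity is zero for $c<c_d$, whereas $\liminf_{c\downarrow c_d}r^*(c)>0$.

**Proof:** Substituting $\mu=cr^{d-1}$ gives
$$R(c)=\min_{\mu\ge0}\big[c-\nu(\mu)+(d-1)\mu^{d/(d-1)}c^{-1/(d-1)}\big],$$
and the minimizers satisfy $\mu\le c$. So $R$ is locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, its derivative equals that of the bracket at any minimizer:
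$$R'(c)=1-r^*(c)^d.\tag{14}$$

By (7), $R(c)=c$ for $c<c_d$. We also have $R(c)\to1$ as $c\to\infty$. To see this, note that both terms in (13) are nonnegative. The second tends to infinity uniformly for $r\le\frac12$, and by (8) the first tends to one uniformly for $r\ge\frac12$. The choice $r=1$ gives $R\le1$.

Let $\rho_{K,L}(c)$ be the expected rank for the Poisson process $X$, divided by $KL^d$. Differentiating the Poisson probabilities gives
$$\rho_{K,L}'(c)=1-\Pr(\xi\text{ is determined by }X).$$
If $\xi$ is determined, some ghost of $X\cup\{\xi\}$ is nonzero at $\xi$. By Lemma 1, $\xi$ then survives every round. For fixed $L$, Lemmas 2 and 3 give $\liminf_K\rho'_{K,L}(c)\ge1-r^*(c)^d$. By Fatou's lemma and (14),
$$\liminf_{K\to\infty}\big[\rho_{K,L}(c'')-\rho_{K,L}(c')\big]\ge R(c'')-R(c'),\qquad0\le c'<c''.$$

We use this inequality twice. First take $c'=0$ and $c''=c$. Then take $c'=c$ and let $c''\to\infty$, noting that the rank never exceeds $K(L+1)^d$, a bound on the number of cells that meet $Q$. The result is
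$$R(c)\le\liminf_K\rho_{K,L}(c)\le\limsup_K\rho_{K,L}(c)\le R(c)+(1+1/L)^d-1.\tag{15}$$

Adding, deleting, or replacing one sample changes the rank by at most one. So the expected ranks for $X$ and for $N$ inputs differ by $O(\sqrt N)$, and the latter rank has variance at most $N$ by the Efron–Stein inequality. If $c>c_d$, then $R(c)<c$ by (7), and (15) proves Theorem 1c).

Next let $K$ and $L$ grow together, and fix an integer $\ell$. The cube $Q$ contains $\lfloor L/(\ell+1)\rfloor^d$ integer translates of $[0,\ell)^d$ such that no cell meets two of them. It is also covered by $\lceil L/\ell\rceil^d$ disjoint integer translates. Rank is additive over the first family and subadditive over the second. Hence
$$\Big\lfloor\frac L{\ell+1}\Big\rfloor^d\ell^d\rho_{K,\ell}\le L^d\rho_{K,L}\le\Big\lceil\frac L\ell\Big\rceil^d\ell^d\rho_{K,\ell}.$$
Apply (15) with $\ell$ in place of $L$, and let $\ell\to\infty$. This proves a).

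The expected rank of $n$ inputs is concave in $n$, because its increment is the probability that a new input is not determined. By a), $R$ is concave, and these increments converge to $R'(c)$ wherever $R$ is differentiable. With (14), this gives the limit in b).

Finally, $\tau(\mu)\le\mu+4d^2\mu^2$, since two neighbors are joined either directly or by a path that starts with two open edges. Thus $\nu(\mu)\le d\mu^2/2+O(\mu^3)$, and $\liminf_{\mu\to0}\gamma(\mu)\ge1>c_d$. For $c>c_d$ we have $\Phi_c(r^*)>0$, which means that $\gamma(c(r^*)^{d-1})<c$. So $r^*$ stays away from zero as $c\downarrow c_d$. ∎

On large domains, then, arbitrary targets stop being learnable at the same load at which a positive fraction of the input space becomes immune to noise in $\ker A$.

## V. A LINEAR-TIME IMPLEMENTATION OF CMAC

The off-line scheme of [3] forms $C$ and solves a linear system in it. The proof of Theorem 1 suggests a scheme that avoids $C$:

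1) compute the labels of the samples and build the $K$ layers;
2) while some layer $k$ has a bridge, record its sample $x$, the index $k$, and the component $W$ on one side of the bridge, and then delete $x$ from all layers;
3) set $\varphi=0$ and go through the records in reverse order;
4) for the record $(x,k,W)$, add a constant to $\varphi_k$ on $W$ so that $(B\varphi)(x)$ equals the target of $x$;
5) recover the weights from (1).

When $x$ was deleted, its edge was the only one leaving $W$ in layer $k$. Step 4 therefore changes the output at $x$ by plus or minus the added constant, and it does not disturb any sample that has already been fitted. Every sample outside the core is fitted exactly. No division occurs, so integer targets give integer weights.

For fixed $d$ and $L$, each layer has a bounded number of possible edges. If we keep a list of the samples on each edge, and a queue of the layers that have changed, then each deletion costs $O(1)$ operations. The total is $O(N+K)$ arithmetic operations.

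In the setting of Theorem 1a), the whole training set is thus stored in $O(K)$ operations with high probability. This is the same order as the cost of a single presentation under Albus's rule. The weights obtained need not have minimum norm.

## VI. CONCLUSION

Formula (3) shows that Albus's network wastes little of its memory. Replacing $\kappa$ by the upper bound in (8) turns (13) into the rank formula for random $d$-XORSAT [11], [12]. Hence $c_d$ is at least the XORSAT threshold, and by Step 1 it is at most $1-e^{-2d}$. The values tabulated in [16] give $c_2\ge\frac12$, $c_3>0.917$, and $c_4>0.976$. Summing the contributions of small clusters to $\kappa$ suggests $c_2\approx0.97$ and $c_3\approx0.997$. These last two estimates are not certified, and no proof uses them.

The multidimensional claim of [3] is therefore false for arbitrary inputs, but for $d\ge3$ it holds with high probability for random inputs up to a load close to one sample per weight. We have proved exact learning only on fixed domains as $K\to\infty$, and on a small domain the threshold may exceed $c_d$. Other placements of the receptive fields, hash coding, and inputs that are correlated along a trajectory are not covered here.

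## REFERENCES

[1] J. S. Albus, "A new approach to manipulator control: The cerebellar model articulation controller (CMAC)," *J. Dyn. Syst. Meas. Control*, vol. 97, pp. 220–227, 1975.

[2] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[3] Y. Wong and A. Sideris, "Learning convergence in the cerebellar model articulation controller," *IEEE Trans. Neural Networks*, vol. 3, pp. 115–121, 1992.

[4] N. E. Cotter and T. J. Guillerm, "The CMAC and a theorem of Kolmogorov," *Neural Networks*, vol. 5, 1992.

[5] M. Brown, C. J. Harris, and P. C. Parks, "The interpolation capabilities of the binary CMAC," *Neural Networks*, vol. 6, 1993.

[6] M. Brown and C. J. Harris, "Comments on 'Learning convergence in the cerebellar model articulation controller,'" *IEEE Trans. Neural Networks*, vol. 6, 1995.

[7] P. C. Parks and J. Militzer, "Convergence properties of associative memory storage for learning control systems," in *Proc. IFAC Symp. Adaptive Systems in Control and Signal Processing*, Glasgow, 1989.

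[8] C.-S. Lin and C.-T. Chiang, "Learning convergence of CMAC technique," *IEEE Trans. Neural Networks*, vol. 8, 1997.

[9] C. He, L. Xu, and Y. Zhang, "Learning convergence of CMAC algorithm," *Neural Processing Letters*, vol. 14, pp. 61–74, 2001.

[10] B. Pittel and G. B. Sorkin, "The satisfiability threshold for $k$-XORSAT," *Combin. Probab. Comput.*, vol. 25, 2016.

[11] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," *Random Structures Algorithms*, vol. 62, 2023.

[12] A. Coja-Oghlan, P. Gao, M. Hahn-Klimroth, J. Lee, N. Müller, and M. Rolvien, "The full rank condition for sparse random matrices," arXiv:2112.14090.

[13] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[14] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general 1-D spatially coupled systems," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

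[15] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[16] S. Walzer, "Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures," in *Proc. SODA*, 2021; arXiv:2001.10500.

[17] C. Méasson, A. Montanari, and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[18] A. Giurgiu, N. Macris, and R. Urbanke, "Spatial coupling as a proof technique and three applications," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[19] M. Molloy, "Cores in random hypergraphs and Boolean formulas," *Random Structures Algorithms*, vol. 27, 2005.

[20] J. Jiang, M. Mitzenmacher, and J. Thaler, "Parallel peeling algorithms," in *Proc. SPAA*, 2014.

[21] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

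[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[23] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.
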